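# Two Sharp Limits on the Regularity of Relaxation Methods for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxation method for complementarity constraints should have regular subproblems and few false limits. We prove two lower bounds relating these requirements. The butterfly relaxations of Migot, Dussault and Haddou show that both are sharp.

The first bound concerns schemes that relax each pair in its own plane and satisfy Guignard's constraint qualification. If their tangent cones miss at most a sector of angle δ ≤ π/2 of their linearized cones, then the non-M-stationary multipliers reached in the limit fill an angle of at least π/2 − δ. Butterflies with unrelaxed sign constraints give equality for every δ.

The second bound allows coupled pairs and bounded auxiliary variables. It assumes $C^{1,1}$ constraints and limits that remain weakly stationary under vanishing perturbations of a linear cost. If the subproblems have local error bounds with exponent above 1/2, then at least $2^m$ of the $4^m$ strict sign patterns of multipliers are reached, and only one of them is M-stationary. Scholtes' relaxation reaches exactly $2^m$. The butterfly with $t=o(r)$ has exponent 1/2 and reaches only one.

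## 1. Mathematical program with complementarity constraints

Let $f,g,h,G,H$ be $C^1$ maps on $\mathbb R^n$, with $G,H$ taking values in $\mathbb R^m$. We consider

$$\min_x f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0. \tag{MPCC}$$

Such problems arise in bilevel optimization and in optimal control. Their minimizers need not be KKT points. Relaxation methods therefore solve a sequence of more regular nonlinear programs and pass to the limit.

The butterfly relaxation [1, 2] depends on a function θ and on parameters $t,r\downarrow0$. Under MPCC-LICQ, its limits are A-stationary if $t\theta'(0)/r\le1$, and M-stationary if this ratio tends to zero.

**Example.** For $\lambda>0$, the only M-stationary point of

$$\min\ (a+\lambda)^2+(b-1)^2\quad\text{s.t.}\quad 0\le a\perp b\ge0$$

is $(0,1)$. Apply the butterfly of Section 4 with $t\theta'(0)/r=\kappa\le1$. If $\kappa>\lambda$, local minimizers of the subproblems accumulate at the origin (Corollary 5.4). In exchange, the subproblems become more regular as κ grows. At $\kappa=1$ they satisfy Abadie's constraint qualification.

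**Goal.** We ask whether another scheme can offer a better exchange. We measure regularity in two ways.

- *By the angle missing from Abadie's condition.* For pairwise schemes without auxiliary variables, Theorem 5.1 and Corollary 5.4 determine the minimal sets of false multipliers. The butterflies attain the optimal trade-off along its whole length.
- *By the exponent of an error bound.* For consistent $C^{1,1}$ schemes, possibly coupled and with auxiliary variables, Theorem 6.1 shows that any exponent above the butterfly's value 1/2 forces $2^m-1$ false sign patterns.

The classes of schemes are defined in Section 3.

## 2. Stationary points in the MPCC sense

A feasible point $x$ is *weakly stationary* if

$$\nabla f+\nabla g\,\lambda^g+\nabla h\,\lambda^h-\nabla G\,\lambda^G-\nabla H\,\lambda^H=0$$

at $x$, where $\lambda^g\ge0$ and the multiplier of every component of $g,G,H$ that is nonzero at $x$ vanishes. Stronger notions restrict the multipliers for each $i$ with $G_i(x)=H_i(x)=0$:

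- *C-stationary:* $\lambda_i^G\lambda_i^H\ge0$.
- *A-stationary:* $\max(\lambda_i^G,\lambda_i^H)\ge0$.
- *M-stationary:* both multipliers are positive, or one is zero.

MPCC-LICQ means that the gradients of the components of $g,h,G,H$ vanishing at $x$ are linearly independent. Local minimizers are M-stationary under much weaker assumptions [3], so M-stationarity is the usual target.

Our lower bounds already hold on the simplest problems. Put $\Omega=\{(a,b):0\le a\perp b\ge0\}$. A *test problem* is

$$\min f(p)\quad\text{s.t.}\quad p=(a_1,b_1,\dots,a_m,b_m)\in\Omega^m,\qquad f\in C^1 .$$

It satisfies MPCC-LICQ everywhere. The origin is always weakly stationary, with multiplier vector $\nabla f(0)$.

For $m=1$, we say that $f$ *has angle* ω if $-\nabla f(0)$ is a positive multiple of $e(\omega)=(\cos\omega,\sin\omega)$. The origin fails to be M-stationary in exactly two cases:

- $\omega\in(0,\pi/2)$, where it is C-stationary;
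- $\omega\in(-\pi/2,0)\cup(\pi/2,\pi)$, where it is A-stationary.

## 3. Relaxing the constraint

### Earlier work

The methods of Scholtes [4] and Steffensen–Ulbrich [5] have C-stationary limits. Those of Kadrani–Dussault–Benchakroun [6] and Kanzow–Schwartz [7] have M-stationary limits, but their feasible sets have a re-entrant corner where a constraint gradient vanishes. See [8] for a comparison and [9] for the effect of inexact solves. Lämmel and Shikhman [10] recently addressed this degeneracy by describing the Kanzow–Schwartz set with nonsmooth disjunctive constraints.

These works analyse particular schemes, whereas our bounds hold for whole classes. The closest antecedent of Section 6 is the critical point theory of Jongen, Rückmann and Shikhman [11], in which nondegenerate C-stationary points change the topology of level sets. Its relation to Scholtes' method is studied in [12].

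### Schemes

Let $X=\{z:c(z)\le0\}$ be given by finitely many $C^1$ inequalities. An equation counts as two inequalities. At $z\in X$, we write

- $T(z)$ for the Bouligand tangent cone,
- $L(z)\supset T(z)$ for the linearized cone,
- $N(z)=L(z)^\circ$ for the convex cone generated by the active gradients.

Abadie's condition is $T=L$. Guignard's condition is $T^\circ=N$. The latter is the weakest condition that makes the local minimizers of every smooth objective KKT points [13].

**Definition 3.1.** A *scheme* is a sequence of such systems, independent of the objective,

$$X_k=\{(p,y)\in\mathbb R^{2m}\times\mathbb R^{q_k}:c^k(p,y)\le0\},$$

with three properties:

1. $X_k\cap\{|p|\le R\}$ is bounded for every $k$ and $R$.
2. The projections of $X_k$ on $\mathbb R^{2m}$ converge to $\Omega^m$ in the Painlevé–Kuratowski sense.
3. Guignard's condition holds at every point of $X_k$.

A scheme is *planar* if $m=1$ and $q_k=0$. It is *pairwise* if it applies one planar scheme to each of the $m$ pairs.

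Subproblem $k$ minimizes $f(p)$ over $X_k$. Its KKT points are the $z=(p,y)\in X_k$ with $(-\nabla f(p),0)\in N_k(z)$.

**Definition 3.2.** A scheme *accepts* $f$ if, along some subsequence, the subproblems have KKT points with $p_k\to0$.

For a planar scheme, ω is a *trap* if every $C^1$ objective with angle ω is accepted. It is a *min-trap* if the KKT points can always be chosen to be local minimizers of the subproblems.

To compare schemes by one number, let λ be a standard Gaussian vector in $\mathbb R^{2m}$ and take $f=\langle\lambda,\cdot\rangle$. The *reliability* is

$$\operatorname{Rel}=\mathbb P(\text{the origin is M-stationary}\mid f\text{ is accepted}).$$

Acceptance is a Borel event, since the costs for which subproblem $k$ has a KKT point with $|p|\le1/l$ form a σ-compact set.

Up to a null set, the origin is M-stationary exactly when $\lambda>0$. Every such cost is accepted. Indeed, its minimizers over $X_k\cap\{|p|\le1\}$ satisfy $p_k\to0$, so they are eventually KKT points. Hence

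$$\operatorname{Rel}=4^{-m}\big/\,\mathbb P(f\text{ is accepted}). \tag{1}$$

**Definition 3.3.** For a planar scheme, let $\delta_k(p)$ be the supremum of the angles of the open convex sectors contained in $L_k(p)\setminus T_k(p)$, or zero if there is none. The *defect* is

$$\delta=\lim_{\rho\downarrow0}\ \limsup_{k\to\infty}\ \sup\{\delta_k(p):p\in X_k,\ |p|\le\rho\}.$$

Abadie's condition gives $\delta=0$. The schemes of [6, 7] have $\delta=\pi/2$.

**Definition 3.4.** A scheme is *consistent* if, along any subsequence,

$$(n_k,0)\in N_k(p_k,y_k),\quad p_k\to p,\quad n_k\to n\quad\Longrightarrow\quad n_j=0\ \text{ whenever }p_j>0.$$

In words, limits of KKT points are weakly stationary when the subproblems have linear costs that converge.

Scholtes' scheme, $a,b\ge0$ and $ab\le t_k$, satisfies LICQ. It thus has defect zero and local error bounds with exponent one. Its normals on the hyperbola are multiples of $(b,a)$. It follows that it is consistent and accepts $f$ only if the origin is C-stationary.

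## 4. Butterfly relaxation schemes

Let $\theta:\mathbb R\to(-\infty,1]$ be $C^2$, strictly increasing and strictly concave, with $\theta(0)=0$. An example is $1-e^{-s}$. For positive $t_k^+,t_k^-,r_k\to0$, put $\varphi_k^\pm(s)=t_k^\pm\theta(s/r_k)$ and

$$X_k=\{(a,b):a,b\ge0,\ \ \Phi_k^+\Phi_k^-\le0\},\qquad \Phi_k^+=b-\varphi_k^+(a),\quad \Phi_k^-=a-\varphi_k^-(b).$$

For $t_k^+=t_k^-$ this is the butterfly of [1] with unrelaxed sign constraints. We allow unequal wings because they occur among the extremal cases.

Write $\kappa_k^\pm=t_k^\pm\theta'(0)/r_k$ and $\beta_k^\pm=\arctan\kappa_k^\pm$. We assume:

1. $\kappa_k^+\kappa_k^-\le1$, that is, $\beta_k^++\beta_k^-\le\pi/2$.
2. $\beta_k^\pm\to\beta^\pm$.

We call this scheme $B(\beta^+,\beta^-)$. Every pair $\beta^\pm\ge0$ with $\beta^++\beta^-\le\pi/2$ occurs: choose $\beta_k^\pm$ first, and then $r_k$ small enough.

**Proposition 4.1.**

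(a) $B(\beta^+,\beta^-)$ is a consistent planar scheme with defect $\pi/2-\beta^+-\beta^-$.

(b) Its subproblems have local error bounds with exponent 1/2.

(c) Apply it to each pair of (MPCC). Suppose that KKT points of the subproblems converge to $x^*$, where MPCC-LICQ holds. Then $x^*$ is weakly stationary, and each $-(\lambda_i^G,\lambda_i^H)$ lies in

$$\mathcal C=\mathbb R_-^2\ \cup\ \{\mu e(\omega):\mu\ge0,\ \omega\in[-\beta^-,0]\cup[\pi/2,\pi/2+\beta^+]\}.$$

Part (c) refines the convergence theorem of [1] by the usual argument.

*Proof.* We drop the index $k$ where possible.

(a) In $\mathbb R^2_+$, both factors $\Phi^\pm$ are nonpositive only at the origin. Indeed, if both are nonpositive and $a>0$, then

$$a\le\kappa^-b\le\kappa^-\varphi^+(a)<\kappa^-\kappa^+a\le a,$$

which is absurd. If $a=0$, then $b=0$. Thus $X_k$ is the union of the wings $\{0\le b\le\varphi^+(a)\}$ and $\{0\le a\le\varphi^-(b)\}$. It contains Ω and converges to it.

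Away from the origin at most one constraint is active. Its gradient is a positive multiple of

$$(0,-1),\qquad(-1,0),\qquad(-(\varphi^+)'(a),1)\qquad\text{or}\qquad(1,-(\varphi^-)'(b)). \tag{2}$$

So $T=L$ there. At the origin, $L=\mathbb R_+^2$, and $T$ consists of the rays with polar angle in $[0,\beta_k^+]\cup[\pi/2-\beta_k^-,\pi/2]$. This gives Guignard's condition and the defect.

By concavity, $0\le(\varphi^\pm)'(s)\le\min(\kappa^\pm,t^\pm/s)$ for $s>0$. Near a point $(a,0)$ with $a>0$, only the first and third vectors in (2) occur for large $k$, and their first components tend to zero. The other half-axis is symmetric. This proves consistency.

(b) At an infeasible point of $\mathbb R_+^2$ both factors are positive. Moving down or left to a wing shows that

$$\operatorname{dist}(p,X_k)\le\min(\Phi^+,\Phi^-)\le(\Phi^+\Phi^-)^{1/2}.$$

For general $p$, first project on $\mathbb R^2_+$ and use the local Lipschitz continuity of $\Phi^+\Phi^-$.

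(c) The KKT equation has the form of the weak stationarity equation, with $-(\lambda_i^{G,k},\lambda_i^{H,k})\in N_k(G_i(x^k),H_i(x^k))$.

Suppose the multipliers were unbounded. After normalization, a subsequence would converge to a nontrivial linear relation among the constraint gradients at $x^*$. By consistency and complementary slackness, this relation involves only components vanishing at $x^*$. That contradicts MPCC-LICQ.

So a subsequence of the multipliers converges. Consistency gives weak stationarity. The inclusion in $\mathcal C$ follows from (2) and $N_k(0)=\mathbb R^2_-$. ∎

## 5. Angle theorem

We assume:

1. The scheme is planar.
2. Its defect is $\delta\le\pi/2$.

The sets $X_k$ need not be connected or semialgebraic, and need not contain Ω.

**Theorem 5.1.** At least one of the following holds.

(a) Every angle in $(0,\pi/2)$ is a trap.

(b) There are $\beta^+,\beta^-\ge0$ with $\beta^++\beta^-=\pi/2-\delta$ such that every angle in $(-\beta^-,0)\cup(\pi/2,\pi/2+\beta^+)$ is a min-trap.

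In either case, the non-M-stationary traps contain arcs of total length at least $\pi/2-\delta$.

The proof uses three objectives. If two of them have no local minimizer, their Pareto front has no gap. The third then locates a re-entrant corner on this front.

**Lemma 5.2.** Let $-\pi/2<\omega_-<0<\omega_0<\pi/2<\omega_+<\pi$, with $\omega_+-\omega_-<\pi$. Suppose that $\omega_0$ is not a trap and that neither $\omega_-$ nor $\omega_+$ is a min-trap. Then $\delta\ge\pi-(\omega_+-\omega_-)$.

*Proof.* Choose objectives $-u,-w,-v$ with angles $\omega_-,\omega_0,\omega_+$ that witness the hypothesis and vanish at the origin. In a fixed neighbourhood of the origin, for all large $k$,

$$u\text{ and }v\text{ have no local maximizer on }X_k,\qquad \nabla w(p)\notin T_k(p)^\circ\ \text{ for }p\in X_k. \tag{3}$$

The second statement uses Guignard's condition.

*Step 1: coordinates.* The vector $e(\omega_0)$ is a positive combination of the independent vectors $e(\omega_\pm)$. After multiplying $u$ and $v$ by positive constants, we have $\nabla w(0)=\nabla u(0)+\nabla v(0)$.

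Use $(u,v)$ as local $C^1$ coordinates. At the origin, $\partial_au>0>\partial_av$ and $\partial_bv>0>\partial_bu$, while both partial derivatives of $u+v$ are positive. So the two branches of Ω leave the origin in directions $(1,-\sigma_1)$ and $(-\sigma_2,1)$, with $\sigma_1,\sigma_2\in(0,1)$. These two rays form the graph of

$$F_0(s)=\begin{cases}-\sigma_1s,&s\ge0,\\-s/\sigma_2,&s\le0.\end{cases}$$

With $\sigma=\min(\sigma_1,\sigma_2)$, the slopes of $F_0$ lie in $[-1/\sigma,-\sigma]$. Fix $\eta>0$ with

$$3\eta<\sigma^2,\qquad 6\eta/\sigma<1-\max(\sigma_1,\sigma_2).$$

In the new coordinates, put $Q=[-2\rho,2\rho]^2$, $J=[-\sigma_2\rho,\rho]$ and $Z=X_k\cap Q$. For every small ρ, and then all large $k$, statement (3) holds in $Q$ and:

- (i) $|v-F_0(u)|\le\eta\rho$ on $Z$.
- (ii) For each $s\in J$, some point of $Z$ has $s\le u\le s+\eta\rho$.
- (iii) On $Q$, $|w-u-v|\le\eta\rho$ and $\partial_uw,\partial_vw>0$.

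For (i), note that $|v-F_0(u)|=o(\rho)$ on $\Omega\cap Q$, and use $X_k\to\Omega$. For (ii), take finitely many points of $\Omega\cap\operatorname{int}Q$ whose $u$-values form a fine grid of $[-\sigma_2\rho,3\rho/2]$, and approximate them by points of $X_k$. Statement (iii) follows from $w\in C^1$.

*Step 2: the front lies in $X_k$.* For $s\in J$, define

$$F(s)=\max\{v:(u,v)\in Z,\ u\ge s\}.$$

This function is nonincreasing. By (i) and (ii),

$$|F(s)-F_0(s)|\le2\eta\rho/\sigma. \tag{4}$$

If $(u,F(s))$ attains the maximum, then

$$\sigma(u-s)\le F_0(s)-F_0(u)\le3\eta\rho/\sigma .$$

Hence $s\le u<s+\rho$. Also $|F(s)|<2\rho$, so the maximizer is interior to $Q$.

If $u>s$, this point would be a local maximizer of $v$ on $X_k$, contrary to (3). Therefore $(s,F(s))\in X_k\cap\operatorname{int}Q$ for all $s\in J$.

*Step 3: the front is continuous.* Since $Z$ is closed, $(s,F(s-))\in Z$ whenever the left limit is defined. Thus $F(s)\ge F(s-)$, and $F$ is left continuous.

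Suppose $F(s+)<F(s)$ for some $s<\rho$. Every point of $Z$ with $u>s$ has $v\le F(\min(u,\rho))\le F(s+)$. So all points of $X_k$ near $(s,F(s))$ have $u\le s$. This makes $(s,F(s))$ a local maximizer of $u$, contrary to (3).

*Step 4: the corner.* By (iii) and (4), $w(s,F(s))$ differs from $s+F_0(s)$ by at most $3\eta\rho/\sigma$. The latter function vanishes at $0$ and equals $(1-\sigma_2)\rho$ and $(1-\sigma_1)\rho$ at the ends of $J$. By the choice of η, the continuous function $w(s,F(s))$ attains its minimum at an interior point $s^*$ of $J$.

Put $p=(s^*,F(s^*))$ and $T=T_k(p)$. By the definition of $F$, the cone $T$ misses the open positive quadrant.

Limits of normalized secants along the front give nonzero vectors

$$d^+\in T\cap(\mathbb R_+\times\mathbb R_-),\qquad d^-\in T\cap(\mathbb R_-\times\mathbb R_+).$$

By minimality, $\langle\nabla w(p),d^\pm\rangle\ge0$.

By (3), some $d\in T$ has $\langle\nabla w(p),d\rangle>0$. This vector lies neither in the open positive quadrant nor in $\mathbb R_-^2$. It can therefore replace one of $d^\pm$, and we may assume that one of the two inequalities is strict.

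Since $\partial_uw,\partial_vw>0$, we can normalize $d^+=(1,-\mu)$ and $d^-=(-\mu',1)$, where

$$0\le\mu\le\frac{\partial_uw(p)}{\partial_vw(p)},\qquad 0\le\mu'\le\frac{\partial_vw(p)}{\partial_uw(p)}.$$

One upper bound is strict, so $\mu\mu'<1$. The identities

$$d^++\mu d^-=(1-\mu\mu',0),\qquad \mu'd^++d^-=(0,1-\mu\mu')$$

show that the convex cone $L_k(p)\supset T$ contains the positive quadrant.

In the original coordinates, $L_k(p)\setminus T_k(p)$ therefore contains the sector

$$\{d:\langle\nabla u(p),d\rangle>0,\ \langle\nabla v(p),d\rangle>0\}.$$

Such a point $p$, with $|p|=O(\rho)$, exists for all large $k$. As $\rho\downarrow0$, the angle of the sector tends to $\pi-(\omega_+-\omega_-)$. ∎

*Proof of Theorem 5.1.* Suppose that some $\omega_0\in(0,\pi/2)$ is not a trap. Let $\bar\beta^+,\bar\beta^-\in[0,\pi/2]$ be the largest numbers such that $(\pi/2,\pi/2+\bar\beta^+)$ and $(-\bar\beta^-,0)$ consist of min-traps.

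Assume $\bar\beta^++\bar\beta^-<\pi/2-\delta$. By maximality, there are angles $\omega_+\in(\pi/2,\pi)$ and $\omega_-\in(-\pi/2,0)$ that are not min-traps and lie arbitrarily close to $\pi/2+\bar\beta^+$ and $-\bar\beta^-$. We can choose them with $\pi-(\omega_+-\omega_-)>\delta$. This contradicts Lemma 5.2.

Hence $\bar\beta^++\bar\beta^-\ge\pi/2-\delta$. Decreasing these numbers if necessary gives (b). ∎

**Corollary 5.3.** A pairwise scheme with $m$ pairs, built from a planar scheme of defect $\delta\le\pi/2$, satisfies

$$\operatorname{Rel}\le(2-2\delta/\pi)^{-m}.$$

*Proof.* Every subsequence of the planar scheme is a planar scheme with defect at most δ. It accepts the positive costs and the arcs of Theorem 5.1. So it accepts a Gaussian cost with probability at least $s=(\pi-\delta)/(2\pi)$.

We claim that every subsequence of the $m$-pair scheme accepts with probability at least $s^m$. For a linear cost, the KKT conditions separate by pairs. Fix an accepted cost of the first pair, and pass to a further subsequence along which its KKT points tend to zero. By induction, this subsequence accepts the remaining costs with probability at least $s^{m-1}$. Fubini's theorem proves the claim, and (1) gives the bound. ∎

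**Corollary 5.4 (sharpness).** For $B(\beta^+,\beta^-)$, every angle in $(-\beta^-,0)\cup(\pi/2,\pi/2+\beta^+)$ is a min-trap. Apart from endpoints, no objective with another non-M-stationary angle is accepted. Equality holds in Corollary 5.3.

In particular, the butterfly with equal wings and $t_k\theta'(0)/r_k\to\kappa\in[0,1]$ has

$$\delta=\frac\pi2-2\arctan\kappa,\qquad \operatorname{Rel}=\Big(1+\frac4\pi\arctan\kappa\Big)^{-m}.$$

*Proof.* Proposition 4.1(c) excludes alternative (a). It also confines the arcs of alternative (b) to the stated arcs. By Proposition 4.1(a), both pairs of arcs have total length $\beta^++\beta^-$, so they coincide.

The Gaussian measure of $\mathcal C^m$ is $((\pi-\delta)/2\pi)^m$. This bounds the acceptance probability from above and gives equality in Corollary 5.3. ∎

Thus every planar scheme of defect $\delta\le\pi/2$ has all the false traps of Scholtes' scheme or, up to endpoints, all those of a butterfly with the same defect. If the scheme is invariant under exchanging $a$ and $b$, then $\bar\beta^+=\bar\beta^-$, and this butterfly can be taken with equal wings, as in [1].

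## 6. Error bound theorem

We now allow coupled pairs and auxiliary variables.

A *pattern* is a set $S\subset\{1,\dots,2m\}$. An objective has pattern $S$ if $\partial_jf(0)<0$ for $j\in S$ and $\partial_jf(0)>0$ for $j\notin S$. The M-stationarity condition then fails for pair $i$ exactly when $S$ meets $\{2i-1,2i\}$. We call such a pair *violated*. A pattern is a *trap* if every $C^1$ objective with that pattern is accepted.

We assume:

1. The scheme is consistent.
2. Each $c^k$ has a locally Lipschitz derivative.
3. Near each point of each $X_k$, there are $\Gamma>0$ and $\gamma>1/2$ with
$$\operatorname{dist}(z,X_k)\le\Gamma\big(\max_jc_j^k(z)\big)_+^{\gamma}.$$

The constants and the exponent may depend on the point and on $k$.

**Theorem 6.1.** For every $I\subset\{1,\dots,m\}$, there is a trap pattern whose set of violated pairs is exactly $I$. In particular, there are at least $2^m$ trap patterns, and $\operatorname{Rel}\le2^{-m}$.

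We first show that assumptions 2 and 3 exclude re-entrant corners. Inequality (5) is a Hölder form of the subsmoothness property of [14].

**Lemma 6.2.** Let $X=\{c\le0\}$ satisfy assumptions 2 and 3. Then $T=L$ on $X$. For each compact $K\subset X$, there are $C>0$ and $s>1$ with

$$\langle\nu,z'-z\rangle\le C|\nu|\,|z'-z|^s\qquad(z,z'\in K,\ \nu\in N(z)). \tag{5}$$

Moreover, the map $N$ has closed graph.

*Proof.* If $d\in L(z)$, the constraint violation at $z+\tau d$ is $O(\tau^2)$. Its distance to $X$ is then $O(\tau^{2\gamma})=o(\tau)$. So $d\in T(z)$.

By compactness, the error bound holds near $K$ with common constants Γ and $\gamma>1/2$. Put $s=2\gamma$. If $z\in K$ and $z''\in X$ are close enough, the violation at their midpoint is $O(|z-z''|^2)$, uniformly. Hence

$$\operatorname{dist}\big(\tfrac12(z+z''),X\big)\le C_0|z-z''|^s .$$

Let $\ell=|z'-z|$ be small. Set $z_0=z'$, and let $z_{i+1}$ be a point of $X$ nearest to $\frac12(z+z_i)$. Put $v_i=2^i(z_i-z)$. As long as $|v_i|\le2\ell$,

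$$|v_{i+1}-v_i|\le2^{i+1}C_0(2^{1-i}\ell)^s=2^{1+s}C_0\,2^{-i(s-1)}\ell^s .$$

These bounds sum to $C_1\ell^s$, which is at most ℓ for small ℓ. By induction, $|v_i|\le2\ell$ for all $i$. So $v_i$ converges to some $v\in T(z)$ with $|v-(z'-z)|\le C_1\ell^s$.

Since $\langle\nu,v\rangle\le0$, inequality (5) follows for small ℓ. Enlarging $C$ covers the remaining values.

Finally, take for $K$ a compact neighbourhood in $X$ of a point $z$. Inequality (5) passes to limits of normals at points tending to $z$. Such limits therefore lie in $T(z)^\circ=N(z)$. ∎

The next proof thickens $X_k$ and builds a flow on the thickened set, in the manner of Conley's isolating blocks [15].

*Proof of Theorem 6.1.* Fix $I$, and let $\mathcal S$ be the set of patterns whose violated set is $I$. Suppose that none is a trap. For each $S\in\mathcal S$, choose an objective $-w_S$ with pattern $S$ that is not accepted.

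*Step 1: choice of a subproblem.* Choose $\rho>0$ and $\eta\in(0,1)$ such that the following holds on the cube $|p|_\infty\le2\rho$, for every $S\in\mathcal S$:

- $|\partial_jw_S|\ge\eta|\nabla w_S|>0$ for all $j$, with $\partial_jw_S>0$ exactly when $j\in S$.
- For large $k$, subproblem $k$ with objective $-w_S$ has no KKT point over the cube.

Fix a large $k$. Write $X=X_k$, and let $K$ be the compact set $X\cap\{|p|_\infty\le3\rho\}$. By set convergence and consistency, we may also assume:

- (i) $X$ has a point with $|p|_\infty<\rho$.
- (ii) $|\min(a_i,b_i)|<\rho/2$ on $K$, for all $i$.
- (iii) If $z\in K$, $(n,0)\in N(z)$ and $p_j\ge\rho$, then $|n_j|\le\eta|n|/(3m)$.

*Step 2: required directions.* Let $E_S=\{p:p_j>\rho\text{ for some }j\in S\}$. For $|p|_\infty\le2\rho$, let $R_S(p)$ consist of the following vectors, where $e_j$ is the $j$-th coordinate vector:

- $-e_j$, for each $j$ with $p_j=2\rho$;
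- $\nabla w_S(p)$, if $p\notin E_S$;
- $e_j$, for each $j\in S$ with $p_j=\rho$, if $p\notin E_S$.

The map $R_S$ has compact graph. We claim that

$$(n,0)\notin N(z)\qquad\text{for }z=(p,y)\in X,\ |p|_\infty\le2\rho,\ n\in\operatorname{conv}R_S(p). \tag{6}$$

Write the convex combination as $n=\mu_0\nabla w_S+\sum_{j\in J}\pm\mu_je_j$, where $J$ indexes the coordinate vectors in $R_S(p)$.

If $J$ is empty, then $n=\nabla w_S(p)$, and (6) holds because $z$ is not a KKT point.

Now let $J$ be nonempty. If $\mu_0>0$, then $p\notin E_S$, so each coordinate vector in $R_S(p)$ has the sign of the corresponding component of $\nabla w_S$. In all cases there is no cancellation, and

$$\sum_{j\in J}|n_j|\ \ge\ \eta\Big(\mu_0|\nabla w_S|+\sum_{j\in J}\mu_j\Big)\ \ge\ \eta|n| .$$

The middle term is positive, so $n\ne0$. Since $p_j\ge\rho$ for $j\in J$ and $|J|\le2m$, property (iii) gives (6).

*Step 3: thickening.* Let $D=\operatorname{dist}(\cdot,X)$. For $0<\varepsilon<\rho/2$, put

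$$U=\{D<\varepsilon,\ |p|_\infty<2\rho\},\qquad W=\{D\le\varepsilon,\ |p|_\infty\le2\rho\}.$$

The set $U$ is open, and nonempty by (i). The points of $X$ nearest to a point of $W$ lie in $K$, so $W$ is compact.

For $z\in W$, let $V_S(z)$ consist of the vectors $(n,0)$ with $n\in R_S(p)$. If $D(z)=\varepsilon$, we add the vectors $(x-z)/\varepsilon$, where $x$ ranges over the points of $X$ nearest to $z$. The map $V_S$ has compact graph. We claim that, for small ε,

$$0\notin\operatorname{conv}V_S(z)\qquad(z\in W,\ S\in\mathcal S). \tag{7}$$

Suppose $D(z)=\varepsilon$, and let $x,x'$ be nearest points. Then $z-x\in T(x)^\circ=N(x)$, and likewise for $x'$. By (5),

$$|x-x'|^2=\langle z-x,x'-x\rangle+\langle z-x',x-x'\rangle\le2C\varepsilon(2\varepsilon)^s .$$

So the unit normals $(z-x)/\varepsilon$ form a set of diameter $O(\varepsilon^{(s-1)/2})$.

If (7) failed for a sequence $\varepsilon_l\downarrow0$, we could fix $S$ and find $z_l\to z\in X$ and $\tau_l\to\tau\in[0,1]$ with

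$$(1-\tau_l)(n_l,0)=\tau_l\nu_l .$$

Here $n_l\in\operatorname{conv}R_S(p_l)$, and $\nu_l$ is a convex combination of the unit normals just described. A term is omitted when its weight is zero.

The diameter estimate and Lemma 6.2 show that every limit of $\nu_l$ is a unit vector of $N(z)$. This excludes $\tau=1$. For $\tau<1$, a subsequence gives $(n,0)\in N(z)$ with $n\in\operatorname{conv}R_S(p)$, contrary to (6). This proves (7). Fix such an ε.

*Step 4: deformation.* Fix $S\in\mathcal S$. By (7) and strict separation, each $z\in W$ has a direction with positive inner product against all of $V_S(z)$. Since the graph is compact, the same direction works near $z$. A partition of unity gives a smooth, compactly supported vector field ξ with

$$\langle\zeta,\xi(z)\rangle>0\qquad(z\in W,\ \zeta\in V_S(z)).$$

The forward flow of ξ preserves $U$. By (ii), $p_j>-\rho$ on $W$. So a first exit point $z$ would have $p_j=2\rho$ for some $j$, or $D(z)=\varepsilon$. In the first case, $\xi_j(z)<0$. In the second, the directional derivative of the distance function is

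$$D'(z;-\xi)=\min_{x\text{ nearest to }z}\langle(x-z)/\varepsilon,\xi(z)\rangle>0 .$$

In either case the trajectory was outside $U$ just before reaching $z$, which is impossible.

The flow also preserves $U_S=\{z\in U:p\in E_S\}$. At a first exit point, $p_j\le\rho$ for all $j\in S$, and $\xi_j>0$ wherever equality holds. Again the trajectory was outside $U_S$ just before.

On the compact set $W\cap\{p\notin E_S\}$, the bounded function $w_S$ increases along the flow at a rate bounded away from zero. So the flow carries $U$ into $U_S$ in a uniform finite time. The identity of the pair $(U,U_S)$ is thus homotopic, through maps of pairs, to a map into $U_S$. In singular homology,

$$H_*(U,U_S)=0\qquad\text{for every }S\in\mathcal S. \tag{8}$$

*Step 5: one of these groups is nonzero.* Put $A_i=U\cap\{a_i>\rho\}$ and $B_i=U\cap\{b_i>\rho\}$. These sets are open, and $A_i\cap B_i=\emptyset$ by (ii). Hence $(E\cup A_i)\cap(E\cup B_i)=E$ for every open $E\subset U$. The relative Mayer–Vietoris sequence [16, §2.2] contains the exact segment

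$$H_{l+1}(U,E\cup A_i\cup B_i)\to H_l(U,E)\to H_l(U,E\cup A_i)\oplus H_l(U,E\cup B_i).$$

So if $H_*(U,E)\ne0$, we can add one of $A_i$, $B_i$ or $A_i\cup B_i$ to $E$ and keep the relative homology nonzero.

Start from $E=\emptyset$, for which $H_0(U)\ne0$, and do this once for each $i\in I$. The result is a set $U_S$ with $S\in\mathcal S$ and $H_*(U,U_S)\ne0$. This contradicts (8).

Each pattern has Gaussian probability $4^{-m}$. The bound on the reliability now follows from (1). ∎

**Corollary 6.3 (sharpness).** In Theorem 6.1, the number $2^m$ cannot be increased, and $\gamma>1/2$ cannot be weakened to $\gamma\ge1/2$.

*Proof.* Scholtes' scheme satisfies the three assumptions. It accepts only patterns in which the two signs of each pair agree, and there are $2^m$ of these.

The pairwise butterfly with $t_k=o(r_k)$ is consistent and has $C^2$ constraints. By Proposition 4.1(b), applied to each pair, it has local error bounds with exponent 1/2. By Proposition 4.1(c), the only pattern it accepts is $S=\emptyset$. ∎

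## 7. Conclusions and perspectives

**Conclusions.**

- Among pairwise schemes, a butterfly of Section 4 cannot be improved in defect without losing reliability, or in reliability without increasing the defect.
- Among consistent $C^{1,1}$ schemes, error bounds with exponent above 1/2 force $\operatorname{Rel}\le2^{-m}$, even with coupling and auxiliary variables. At exponent 1/2, the butterflies attain every value between $2^{-m}$ and 1.
- The false limits come from exact KKT points. Tightening the tolerances in the definition of an ε-stationary point cannot exclude them.

**Perspectives.**

- The angle theorem is proved only for planar and pairwise schemes. We claim no analogue for coupled pairs or auxiliary variables.
- Methods that modify the objective, or adapt the constraints to it, lie outside Definition 3.1.
- The theorems concern the existence of sequences with false limits. How often a given solver follows them is a separate question.
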